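# LEARNING CONVEX CONTROL FROM TRAJECTORIES: WITH POLYNOMIAL PREFACTORS, THE OPTIMAL ACCURACY EXPONENT IS THREE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under Bellman convexity, learning a policy that is near-optimal at every state takes a number of simulator calls exponential in the state dimension. We study a learner that has only trajectories, a given initial state, and a finite model class $\mathcal M$ containing the truth. The problems have horizon $H$, a fixed convex action set in $\mathbb R^d$, nonexpansive dynamics with unobserved exogenous noise, $L$-Lipschitz costs, and an expected total cost that is convex in the control. We show that $\mathrm{poly}(d,H,L)\log|\mathcal M|\,\varepsilon^{-3}$ episodes suffice in any state dimension, without coverage assumptions. Our main result is that no smaller exponent is possible with a polynomial prefactor, even for known linear dynamics, additive noise, and a convex terminal cost. In the same sense, the optimal regret exponent is $2/3$. For known affine dynamics and convex costs, a generative model lowers the accuracy exponent to two. Finally, for convex costs and random affine dynamics of arbitrary unknown law on known convex bodies, a finite Lipschitz class containing $Q^\star$ is enough for polynomial sample complexity. Our bounds concern samples, not computation.

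**Keywords.** Reinforcement learning, convex stochastic control, exploration, minimax sample complexity.

## 1 INTRODUCTION

Convexity is the basic structure of inventory control, resource allocation, and linear control. Anonymous (2027) asked whether it also makes such problems easier to learn. That paper introduced *Bellman convexity*, under which Bellman updates preserve convex Lipschitz functions. With a generative model, it obtained the rate $\widetilde\Theta(\varepsilon^{-2-d_s/2})$ for a policy that is $\varepsilon$-optimal at every state. This rate is still exponential in the state dimension $d_s$, and learning from trajectories was left open.

In high dimension, one usually fixes a hypothesis class and asks for good performance from the initial state. In general MDPs a small class is not enough, because informative states can be exponentially hard to find (Krishnamurthy et al., 2016). Positive results therefore assume bounded eluder dimension or coverage (Russo and Van Roy, 2013; Xie et al., 2023). We ask whether convexity can replace these assumptions, and at what rate.

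The natural guess is $\varepsilon^{-2}$, or $\sqrt T$ regret. This is the rate for convex bandits (Bubeck and Eldan, 2016; Lattimore, 2020), tabular MDPs (Azar et al., 2017), and linear-quadratic control (Simchowitz and Foster, 2020). We show that convexity does replace the exploration assumptions, but that the guess is wrong.

Our results are for finite horizons and, except for Proposition 2.3, for action sets that do not depend on the state.

**A cubic lower bound.** For every $\delta>0$, we construct linear systems with convex costs that require $\varepsilon^{-3+\delta}$ episodes. Their dimensions, horizon, Lipschitz constant, and log class size are polylogarithmic in $1/\varepsilon$. The dynamics are known, and the learner is not charged for exploring.

**A matching upper bound.** Suppose that the dynamics are nonexpansive, the costs are Lipschitz, and the objective is convex in the control. Then $O(d^2H^9L\log|\mathcal M|\,\varepsilon^{-3})$ episodes suffice for a finite realizable model class.

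**Polynomial learning from a class containing $Q^\star$.** For convex costs and random affine dynamics on known convex bodies, no model class is needed. A finite Lipschitz class containing $Q^\star$ gives regret $\widetilde O(T^{5/6})$ with a polynomial prefactor.

**A separation from the generative model.** For known affine dynamics and a finite class of convex Lipschitz costs, $\widetilde O(\varepsilon^{-2})$ generative queries suffice with a polynomial prefactor. This setting contains the hard instances, so the extra factor $1/\varepsilon$ is caused by trajectory access.

## 2 Convex Control Problems

An episode starts at a fixed state $s_1$ and evolves by
$$s_{h+1}=F_h(s_h,a_h,\omega_h),\qquad h=1,\dots,H,$$
with independent noise variables $\omega_h$. The state spaces $\mathcal S_h$ are Borel subsets of separable normed spaces. The action set $\mathcal A\subset\mathbb R^d$ is a convex body, with a norm in which its diameter is at most one. State–action pairs carry the distance $\|s-s'\|+\|a-a'\|$. All maps are measurable.

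The learner sees the states and costs $C_h\in[0,1]$, whose conditional means are $c_h(s_h,a_h)$. It need not see $\omega_h$. A *model* specifies the maps $F_h$, the noise laws, and the functions $c_h$. Its backup operators are
$$(\mathcal T_hv)(s,a)=c_h(s,a)+\mathbb E\,v(F_h(s,a,\omega_h)).$$

A *control* $\alpha$ chooses $a_h=\alpha_h(\omega_1,\dots,\omega_{h-1})\in\mathcal A$. Write $J$ for expected total cost and $J^\star=\inf_\alpha J(\alpha)$. A policy becomes a control once its random seed is fixed. By dynamic programming, $J^\star$ is also the optimal cost over policies. A learner that plays $\pi_t$ in episode $t$ has regret
$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\big(J(\pi_t)-J^\star\big).$$

**Assumption 2.1** (Regularity). *Each $F_h(\cdot,\cdot,\omega)$ is $1$-Lipschitz, and each $c_h$ is $L$-Lipschitz, where $L\ge1$.*

**Assumption 2.2** (Convexity in the control). *The map $\alpha\mapsto J(\alpha)$ is convex.*

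**Examples.** Call a model *linear-convex* if its state spaces are convex, each $F_h(\cdot,\cdot,\omega)$ is affine, and each $c_h$ is convex. These are finite-horizon versions of the main examples of Anonymous (2027, Appendix J). States are then affine in the control, so Assumption 2.2 holds.

If the state spaces are convex bodies, no stability condition is needed. Give each body $X$ its *intrinsic norm*, whose unit ball is $X-X$. Every affine map from $\mathcal S_h\times\mathcal A$ into $\mathcal S_{h+1}$ is then $1$-Lipschitz, because its linear part sends differences to differences.

Assumption 2.2 also allows nonlinear dynamics, such as lost-sales inventory with linear holding costs and revenues. There, stock on hand is convex in past orders, and cumulative sales are concave.

Closure under Bellman updates does not by itself give polynomial bounds.

**Proposition 2.3** (Bellman closure is insufficient). *For every $n\ge2$ there are $2^n$ MDPs of horizon $n+1$ and dimensions at most $n$ with the following properties. They share known transitions and known convex feasible sets, with state-dependent action sets. Their value updates preserve convex functions that are $1$-Lipschitz in $\ell_1$. On a uniformly random instance, any learner making $T$ generative queries finds a $\frac12$-optimal policy with probability at most $(T+2)2^{-n}$.*

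## 3 Minimax-Optimal Learning from Trajectories

We describe the algorithm first and then give upper and lower bounds with the same exponent.

### 3.1 Soft Planning

Let $U$ be the uniform distribution on $\mathcal A$, and let $\tau>0$. Given functions $\widehat Q_h$, set $\widehat V_{H+1}=0$ and
$$\widehat V_h(s)=-\tau\log\int e^{-\widehat Q_h(s,a)/\tau}\,U(da),\qquad \pi_h(da\mid s)=e^{(\widehat V_h(s)-\widehat Q_h(s,a))/\tau}\,U(da).\tag{1}$$
The function $\widehat V_h$ inherits any bounds on the range and Lipschitz constant of $\widehat Q_h$.

### 3.2 Soft Planning with Online Regression

The algorithm plans with a weighted average of the candidate backups. It then reweights the candidates by how well they predicted the observed labels.

> **Algorithm 1.** Start with uniform weights $p_h$ on $\mathcal M$ for each stage $h$. In each episode:
>
> 1. For $h=H,\dots,1$, set $\widehat Q_h=\sum_Mp_h(M)\,\mathcal T_h^M\widehat V_{h+1}$, and define $\widehat V_h$ and $\pi_h$ by (1).
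> 2. Play $\pi$ and form the labels $Y_h=C_h+\widehat V_{h+1}(s_{h+1})$.
> 3. Let $\phi_h(M)=(\mathcal T_h^M\widehat V_{h+1})(s_h,a_h)$. Multiply $p_h(M)$ by $\exp\{-(\phi_h(M)-Y_h)^2/(2H^2)\}$ and normalize.
>
> Return the uniform mixture $\widehat\pi$ of the policies played.

### 3.3 Sample Complexity Guarantees

**Theorem 3.1** (Trajectory upper bound). *Let $\mathcal M$ be a finite class of at least two models satisfying Assumption 2.1. Suppose that the true model belongs to $\mathcal M$ and satisfies Assumption 2.2. For $0<\varepsilon\le H$, Algorithm 1 with $\tau=\varepsilon/(4dH)$ achieves $\mathbb EJ(\widehat\pi)-J^\star\le\varepsilon$ whenever*
$$T\ge256\,d^2H^9L\log|\mathcal M|\;\varepsilon^{-3}.$$
*For each $T$, a suitable $\tau$ gives $\mathrm{Reg}(T)\le7H^3(d^2L\log|\mathcal M|)^{1/3}T^{2/3}$.*

**Discussion.** The state dimension does not appear, and only the true model must be convex. The proof shows that a small Bellman residual on the trajectories of (1) certifies global near-optimality. The learner does not have to visit the states of an optimal policy.

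The next theorem is our main result.

**Theorem 3.2** (Matching lower bound). *For every $\delta\in(0,1)$ there is a constant $C_\delta$ such that, for all sufficiently small $\varepsilon$, some class $\mathcal M$ of linear-convex models satisfying Assumption 2.1 has the following properties.*

1. *The parameters $d,H,L,\log|\mathcal M|$ are at most $C_\delta\log(1/\varepsilon)$, and the state dimension is at most $2dH$.*
2. *The models share the action set $[0,1]^d$ and known linear dynamics with observed additive noise. They differ only in the mean of a Bernoulli cost at the last stage.*
3. *For every learner using at most $\varepsilon^{-3+\delta}$ episodes, there is a model in $\mathcal M$ under which $J(\widehat\pi)-J^\star>\varepsilon$ with probability at least $3/4$.*

*Consequently, no learner has sample complexity $P\varepsilon^{-p}$ with $p<3$, or regret $PT^q$ with $q<2/3$, for a prefactor $P$ polynomial in these parameters.*

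In the construction, each candidate model has its own plan. A plan survives each noise draw with probability $1/R$ and pays off only if it survives all $K$ draws. This has probability $R^{-K}\approx\varepsilon$.

Convexity lets a learner test many plans at once by averaging them. However, the learner must choose the average before seeing the noise. We show that the weight outside its leading plan then shrinks by a factor of order $R$ at each stage. What remains is a signal of size about $\varepsilon$ on an event of probability about $\varepsilon$. One episode therefore carries information of order roughly $\varepsilon^3$.

## 4 Policy Learning from a Class Containing $Q^\star$

For affine dynamics, the model class can be dropped. The random coefficients may have any law, including multiplicative noise, and are not observed.

**Theorem 4.1** (Realizability suffices). *Consider a linear-convex model whose state spaces are known convex bodies of dimension at most $d_s\ge1$. Use the intrinsic norms. Let $\mathcal F$ be a finite class of tuples of $L$-Lipschitz functions $f_h:\mathcal S_h\times\mathcal A\to[0,H]$, with $L\ge1$, that contains $(Q_h^\star)_{h\le H}$. A learner given only the spaces and $\mathcal F$ achieves*
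$$\mathrm{Reg}(T)\le13H^4(d^2L)^{1/3}D^{1/6}T^{5/6},$$
*where $D=\log|\mathcal F|+d_s(d_s+d+1)\log(6HL\sqrt T)$.*

**Discussion.** The resulting sample complexity is polynomial in both dimensions, and $\mathcal F$ need not be closed under Bellman updates. In general MDPs, even a linearly realizable $Q^\star$ can require exponentially many generative queries (Weisz et al., 2021). We do not know the best accuracy exponent in this setting. Theorems 3.2 and 4.1 place it between three and six.

## 5 Separation from the Generative Model

A generative query returns a sample at any chosen stage and state–action pair.

**Theorem 5.1** (Generative upper bound). *Let $\mathcal M$ be a finite class of linear-convex models that contains the truth and has common known dynamics, including the noise laws. Suppose that each $\mathcal S_h\times\mathcal A$ is a convex body of dimension at most $p$ and Euclidean diameter at most one. Suppose that all costs are $L$-Lipschitz in that norm, with $L\ge1$. For $0<\varepsilon\le1/2$,*
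$$\mathrm{poly}\big(p,H,\log(L/\varepsilon)\big)\,\log|\mathcal M|\;\varepsilon^{-2}$$
*generative queries suffice to achieve $\mathbb EJ(\widehat\pi)-J^\star\le\varepsilon$.*

After rescaling, this applies to the instances of Theorem 3.2. In those instances a generative query can select the noise history first and the actions afterwards, which a trajectory cannot do.

## 6 Conclusion

For regular convex control with a finite realizable model class, the best accuracy exponent compatible with a polynomial prefactor is three. The lower bound already holds for known linear systems, where a generative model achieves exponent two. We have not optimized the powers of $d$ and $H$, and our algorithms are not computationally efficient. State-dependent action constraints, the exact exponent in Section 4, and the generative exponent for unknown dynamics remain open.

## A Appendix Roadmap

| Appendix part | Role |
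|---|---|
| B | Earlier work and borrowed techniques |
| C | Trajectory upper bound |
| D | Cubic lower bound |
| E | Learning from a class containing $Q^\star$ |
| F | Generative upper bound |
| G | Insufficiency of Bellman closure |

## B Literature Review

**Learning without optimism.** The closest algorithm is that of Dong et al. (2021), which plans in the average model of an online learner. It reaches local optima under deterministic dynamics and global optima in concave bandits. Theorem 3.1 gives global optimality under stochastic dynamics, with the optimal exponent. Our reduction to online regression follows Foster and Rakhlin (2020) and Foster et al. (2021). The labels come from Ayoub et al. (2020), and (1) is the soft Bellman recursion used by Haarnoja et al. (2017).

**Convex control.** Anonymous (2027) proves guarantees at every state without a hypothesis class, so its rates are not directly comparable to ours. Cassel et al. (2022) obtain $\sqrt T$ regret against linear controllers. Xu (2026) competes with a policy class by tracking counterfactual trajectories. The global guarantees of Bhandari and Russo (2019) and Wang et al. (2026) have rates that involve concentrability coefficients.

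**Unobserved exogenous noise.** Without convexity, Wan et al. (2024) show that the minimax regret is $\widetilde\Theta(Hr\sqrt T)$. Their effective dimension $r$ can be as large as the number of noise values. The proof of Theorem 4.1 pays only for the logarithm of a covering number of the noise set, with a larger power of $T$.

**Techniques.** Contracting a distribution toward a comparator is the interpolation of McCann (1997), and it is used for convex bandits by Bubeck et al. (2017). Our lower bound uses set designs (Nisan and Wigderson, 1994) and a coherence argument from sparse recovery (Donoho and Elad, 2003). The $T^{2/3}$ bound of Dekel et al. (2014) rests on adversarial losses and switching costs. Ours holds in a fixed environment with free exploration.

## C Proof of Theorem 3.1

The proof combines online regression with the following certificate, which is proved in Section C.1.

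**Lemma C.1** (On-policy certificate). *Suppose that the dynamics are $1$-Lipschitz and Assumption 2.2 holds. Let $\widehat Q_h$ be bounded and $\Lambda$-Lipschitz, define $\widehat V$ and $\pi$ by (1), and put $e_h=\widehat Q_h-\mathcal T_h\widehat V_{h+1}$. If $0<\tau\le\Lambda H/d$, then*
$$J(\pi)-J^\star\le2dH\tau+\frac{4\Lambda H^3}{\tau^2}\sum_{h=1}^H\mathbb E_\pi\,e_h(s_h,a_h)^2.$$

**Step 1: Bound the fitted functions.** By backward induction, $\widehat Q_h$ takes values in $[0,H-h+1]$ and is $(H-h+1)L$-Lipschitz. We may take $\Lambda=HL$. All predictions and labels lie in $[0,H]$.

**Step 2: Bound the residuals.** Fix $h$. In episode $t$, the weighted prediction is $\widehat y_t=\widehat Q_h(s_h,a_h)$. For $Y\in[0,H]$, the function $y\mapsto e^{-(y-Y)^2/(2H^2)}$ is concave on $[0,H]$. By Jensen's inequality, the total unnormalized weight is multiplied in episode $t$ by at most $e^{-(\widehat y_t-Y_t)^2/(2H^2)}$. Comparing it with the weight of the true model $M^\star$ gives
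$$\sum_t\big[(\widehat y_t-Y_t)^2-(\phi_t(M^\star)-Y_t)^2\big]\le2H^2\log|\mathcal M|.$$
The conditional mean of $Y_t$ is $\phi_t(M^\star)$. Taking expectations yields $\mathbb E\sum_te_{t,h}^2\le2H^2\log|\mathcal M|$.

**Step 3: Sum over episodes.** Lemma C.1 with $\tau=\varepsilon/(4dH)$ gives
$$\mathrm{Reg}(T)\le\frac{\varepsilon T}{2}+\frac{128\,d^2H^9L\log|\mathcal M|}{\varepsilon^2}.$$
This is at most $\varepsilon T$ under the stated condition, and $\mathbb EJ(\widehat\pi)-J^\star=\mathrm{Reg}(T)/T$. For the regret bound, choose $\varepsilon^3=256d^2H^9L\log|\mathcal M|/T$. If this $\varepsilon$ exceeds $H$, the bound is trivial. ∎

### C.1 Proof of Lemma C.1

**Step 1: Move toward a comparator.** Fix a control $\alpha$ and set
$$\lambda=\frac{\tau}{4\Lambda H^2}\le\frac1{4dH}.$$
Let $x_h=(s_h,a_h)$ be a trajectory of $\pi$. With the same noise, let $x_h'=(s_h',a_h')$ be the trajectory of the actions
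$$a_h'=(1-\lambda)a_h+\lambda\alpha_h(\omega_1,\dots,\omega_{h-1}).$$
Write $J'$ for its expected cost. Conditioning on the seed of $\pi$ and applying Assumption 2.2 gives
$$\lambda\big(J(\pi)-J(\alpha)\big)\le J(\pi)-J'.\tag{2}$$
Moreover, $\|a_h'-a_h\|\le\lambda$ and $\|s_h'-s_h\|\le(h-1)\lambda$.

**Step 2: Bound the likelihood ratio.** Put $A_h=\widehat Q_h-\widehat V_h$. Given $\omega$, the vector $a$ has density $\exp\{-\sum_hA_h(x_h)/\tau\}$ with respect to $U^H$. The map $a\mapsto a'$ is affine, with Jacobian $(1-\lambda)^{dH}$.

Hence the law of $(\omega,a')$ has a density $\rho$ with respect to that of $(\omega,a)$. It vanishes outside the image of this map. On the image,
$$\log\rho(\omega,a')=\beta+\frac1\tau\sum_h\big[A_h(x_h')-A_h(x_h)\big],\qquad\beta=dH\log\frac1{1-\lambda}.\tag{3}$$
Here $\beta\le\frac43dH\lambda\le\frac13$. The sum is at most $\sum_h(2h-1)\Lambda\lambda=\tau/4$. Thus $0\le\rho\le e^{7/12}<2$.

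On $[0,2]$ we have $r\log r-r+1\ge(r-1)^2/4$. Therefore
$$\mathrm{KL}:=\mathbb E_\pi[\rho\log\rho]\ge\tfrac14\mathbb E_\pi(\rho-1)^2.$$

**Step 3: Telescope.** Under any randomized control, $\omega_h$ is independent of the state and action at stage $h$. Its expected cost is therefore
$$\widehat V_1(s_1)+\mathbb E\sum_h(A_h-e_h).$$
Apply this to both trajectories, and let $Z=\sum_he_h(x_h)$. By (3),
$$J(\pi)-J'=\tau\beta-\tau\,\mathrm{KL}+\mathbb E_\pi[(\rho-1)Z]\le\tau\beta+\frac{\mathbb E_\pi Z^2}{\tau}.$$
The last inequality uses $(\rho-1)Z\le\frac\tau4(\rho-1)^2+Z^2/\tau$. Combine this with (2), divide by $\lambda$, and use $Z^2\le H\sum_he_h^2$. Taking the infimum over $\alpha$ completes the proof. ∎

## D Proof of Theorem 3.2

We build a family of plans, encode it in convex costs, and bound the information in one episode. The key estimate is Lemma D.1, proved in Section D.1.

Fix integers $R\ge10^6$ and $K\ge8$, and set
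$$m=R^{3K},\qquad N=R\lceil24RK\log R\rceil,\qquad\eta=R^{-2}.$$

**Step 1: Choose sets with small intersections.** There are sets $S_{j,k}\subset[N]$, for $j\in[m]$ and $k\in[K+1]$, with three properties.

- (a) $|S_{j,k}|=N/R$.
- (b) $|S_{i,k}\cap S_{j,k}|\le2N/R^2$ whenever $i\ne j$.
- (c) Say that $j$ *survives* $u\in[N]^K$ if $u_k\in S_{j,k}$ for all $k\le K$. At most $2mR^{-K}$ indices survive any given $u$.

To see this, split $[N]$ into blocks of size $R$. Form each set by taking one uniform element from each block, with all choices independent. Property (a) is immediate.

The counts in (b) and (c) are binomial, with means $N/R^2$ and $R^{2K}$. A binomial variable with mean $\mu$ exceeds $2\mu$ with probability at most $e^{-\mu/3}$. The total failure probability is thus at most
$$(K+1)m^2R^{-8K}+N^Ke^{-R^{2K}/3}<1.$$
Fix such sets, and let $b_{j,k}\in\{0,1\}^N$ be their indicator vectors.

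**Step 2: Define convex costs.** For $x=(x_1,\dots,x_{K+1})\in([0,1]^N)^{K+1}$, $u\in[N]^K$, $i\in[m]$, and $k\le K$, let
$$g_{i,k}(x,u)=\min_{w\in\mathbb R_+^m}\Big\{\Big\|(x_k,x_{k+1})-\sum_jw_j\big(b_{j,k},\;b_{j,k}(u_k)\,b_{j,k+1}\big)\Big\|_\infty-\eta\sum_{j\ne i}w_j\Big\}.\tag{4}$$
Averaging the first $N$ coordinates shows that the norm is at least $(\|w\|_1/R-1)^+$. Hence the minimum is attained and is at least $-1/R$. Taking $w=0$ shows that it is at most one. As a partial minimum, $g_{i,k}$ is convex in $x$. It is also $1$-Lipschitz in $x$ for the sup norm.

Put $G_i=\max_kg_{i,k}$ and $G=\max_iG_i$. Write $G^\pm=\max\{\pm G,0\}$, and define
$$f_0=G^+,\qquad f_j(x,u)=\begin{cases}\max_{i\ne j}G_i(x,u)&\text{if $j$ survives $u$},\\ f_0(x,u)&\text{otherwise.}\end{cases}$$
Each of these functions takes values in $[-1,1]$ and is convex and $1$-Lipschitz in $x$.

**Step 3: Embed the costs in a linear system.** Take $H=K+1$ and $\mathcal A=[0,1]^N$, with sup norms throughout. At stage $k\le K$, the learner plays $x_k$, and then $u_k$ is drawn uniformly from $[N]$. The next state is obtained by appending $x_k$ and the basis vector $y_k=e_{u_k}$ to the current state. These are linear dynamics with additive noise on the cubes $[0,1]^{2N(k-1)}$, and they are $1$-Lipschitz.

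All costs before stage $H$ are zero. In model $j\in\{0,\dots,m\}$, the last cost is Bernoulli with mean $\frac12+\frac14\bar f_j(x,y)$, where
$$\bar f_j(x,y)=\max\Big\{-1,\ \max_{u\in[N]^K}\Big[f_j(x,u)-2\sum_{k=1}^K\big(1-y_k(u_k)\big)\Big]\Big\}.$$
This mean is jointly convex, is $H$-Lipschitz, and lies in $[\frac14,\frac34]$. If $y_k=e_{u_k}$ for every $k$, then $\bar f_j(x,y)=f_j(x,u)$, since all other terms are at most $-1$.

Let $\mathcal M$ consist of models $1,\dots,m$. Model $0$ is used only for comparison.

Consider the policy that plays $b_{j,k}$ at stage $k$ if $u_l\in S_{j,l}$ for all $l<k$, and plays zero otherwise. Taking $w=e_j$ or $w=0$ in (4) shows that every $g_{i,k}\le0$, so $f_0=0$. If $j$ survives, then $g_{i,k}\le-\eta$ for all $i\ne j$ and all $k$. Survival has probability $R^{-K}$, so
$$J_j^\star\le\tfrac12-\tfrac14R^{-K-2}.\tag{5}$$

**Step 4: Bound the signal in one episode.** For $z\in[0,1]^N$, define
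$$\ell_{i,k}(z)=\frac RN\sum_{v\notin S_{i,k}}z(v),\qquad\sigma_k(z)=\min_i\ell_{i,k}(z)\in[0,R].$$
The quantity $\sigma_k(z)$ measures the weight of $z$ outside its leading plan.

**Lemma D.1** (Contraction). *Fix $k\le K$ and $x_k\in[0,1]^N$, and put $\sigma=\sigma_k(x_k)$. There is a function $\psi:[N]\to\mathbb R_+$, depending only on $k$ and $x_k$, such that*
$$\frac1N\sum_v\psi(v)^2\le\Big(\frac{18\sigma}{R}\Big)^2.$$
*Moreover, for every $u_k$ and $x_{k+1}$ with $\max_ig_{i,k}\le0$,*
$$\sigma_{k+1}(x_{k+1})\le\psi(u_k)\qquad\text{and}\qquad\max_ig_{i,k}\ge-2\eta\sigma.$$

Fix any policy $\pi$, possibly randomized and history dependent. Let $I_k$ be the indicator that $\max_ig_{i,l}\le0$ for every $l<k$. Both $I_k$ and $x_k$ are determined before $u_k$ is drawn. The lemma therefore gives
$$\mathbb E_\pi\big[I_{k+1}\sigma_{k+1}(x_{k+1})^2\big]\le(18/R)^2\,\mathbb E_\pi\big[I_k\sigma_k(x_k)^2\big].$$
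If $G<0$, then $I_K=1$, and the lemma at $k=K$ gives $G^-\le2\eta\sigma_K(x_K)$. Since $\sigma_1\le R$,
$$\mathbb E_\pi(G^-)^2\le4\eta^2R^2(18/R)^{2K-2}\le(18/R)^{2K}.$$

For fixed $(x,u)$, choose $i^\star$ with $G_{i^\star}=G$. If $j\ne i^\star$ survives, then $f_j=G$, so $f_j-f_0=-G^-$. If $j$ does not survive, the difference is zero. The index $i^\star$ contributes a squared difference of at most four. Property (c) now yields
$$\frac1m\sum_{j=1}^m\mathbb E_\pi(f_j-f_0)^2\le\frac4m+2R^{-K}\Big(\frac{18}R\Big)^{2K}\le3\Big(\frac{324}{R^3}\Big)^K.\tag{6}$$

**Step 5: Convert the signal bound into policy loss.** Let $\varepsilon_K=R^{-K-2}/8$. Since $f_0\ge0$,
$$J_j(\pi)\ge\tfrac12-\tfrac14\mathbb E_\pi|f_j-f_0|.$$
By (5), a policy that is $\varepsilon_K$-optimal in model $j$ must satisfy $\mathbb E_\pi(f_j-f_0)^2\ge R^{-2K-4}/4$. By (6), any one policy does so for a fraction of the indices that is at most
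$$12\cdot324^KR^{4-K}\le12\big(324/\sqrt R\big)^K\le\tfrac18.\tag{7}$$

Consider a learner using $T\le\frac1{32}(R^3/324)^K$ episodes. Let $P_j$ be the law of its observations and output in model $j$. Bernoulli laws with means $p,q\in[\frac14,\frac34]$ have divergence at most $\frac{16}3(p-q)^2$. Apply the chain rule, and use (6) conditionally on the past in each episode. This gives
$$\frac1m\sum_j\mathrm{KL}(P_0\|P_j)\le T(324/R^3)^K\le\tfrac1{32}.$$
By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/8$. Together with (7), this bounds the average probability of an $\varepsilon_K$-optimal output by $1/4$. Some model therefore has failure probability at least $3/4$.

**Step 6: Choose the parameters.** Fix $R\ge10^6$ with $R^{\delta/2}\ge324$. Let $K$ be the largest integer with $\varepsilon_K\ge\varepsilon$. For small $\varepsilon$ we have $K\ge8$ and $R^K>1/(8R^3\varepsilon)$. Hence, for sufficiently small $\varepsilon$,
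$$\tfrac1{32}(R^3/324)^K\ge\tfrac1{32}(8R^3\varepsilon)^{-3+\delta/2}\ge\varepsilon^{-3+\delta}.$$
The parameters $d=N$, $L=H=K+1$, and $\log m$ are all $O_\delta(\log(1/\varepsilon))$.

For regret, take $T=\lfloor\varepsilon^{-3+\delta}\rfloor$ and output the uniform mixture of the policies played. In some model, $\mathrm{Reg}(T)\ge\frac34\varepsilon T=\Omega(T^{1-1/(3-\delta)})$. A polynomial prefactor is polylogarithmic on these instances, and $\delta$ is arbitrary. Both final assertions follow. ∎

### D.1 Proof of Lemma D.1

The minimizer in (4) may depend on $u_k$. We show that it is close to a weight vector fixed in advance, and then average over $u_k$.

Write $b_j=b_{j,k}$, and fix $i$ with $\ell_{i,k}(x_k)=\sigma$. Put $t(w)=\sum_{j\ne i}w_j$. Call $w\ge0$ a *representation* if
$$\Big\|x_k-\sum_jw_jb_j\Big\|_\infty\le\eta\,t(w).$$
This notion depends only on $x_k$. If $g_{i,k}\le0$, every minimizer in (4) is a representation. If no representation exists, take $\psi=0$. Otherwise, fix a representation $\bar w$.

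**Step 1: Bound the weight of a representation.** At every stage, (a) and (b) give
$$\ell_i(b_i)=0,\qquad1-2/R\le\ell_i(b_j)\le1\quad(j\ne i),\qquad|\ell_i(z)|\le R\|z\|_\infty.$$
Every representation thus satisfies $\sigma\ge(1-2/R-R\eta)\,t(w)$, so $t(w)\le2\sigma$. For a minimizer in (4), it follows that $g_{i,k}\ge-\eta t(w)\ge-2\eta\sigma$. This proves the last assertion of the lemma.

**Step 2: Compare representations.** Let $w$ be a representation, and put $\Delta=w-\bar w$. By Step 1,
$$\Big\|\sum_j\Delta_jb_j\Big\|_\infty\le4\eta\sigma\le\frac\sigma R,\qquad\sum_{j\ne i}|\Delta_j|\le4\sigma.\tag{8}$$
Average the first bound over $S_{l,k}$ and use (b). For every $l$,
$$|\Delta_l|\le\frac\sigma R+\frac2R\sum_{j\ne l}|\Delta_j|.$$
Taking $l=i$ gives $|\Delta_i|\le9\sigma/R\le\sigma$. Hence $\|\Delta\|_1\le5\sigma$, and so $|\Delta_l|\le11\sigma/R$ for every $l$.

**Step 3: Pass to the next action.** Suppose that $g_{i,k}\le0$, and let $w$ be a minimizer in (4). Then $x_{k+1}$ is within $\eta t(w)$ of $\sum_jw_jb_j(u_k)b_{j,k+1}$ in the sup norm. For every $l$,
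$$\ell_{l,k+1}(x_{k+1})\le\sum_{j\ne l}w_jb_j(u_k)+\frac{2\sigma}R\le\sum_{j\ne l}\bar w_jb_j(u_k)+\frac{14\sigma}R.$$
The second inequality uses (8) at coordinate $u_k$ and the bound on $|\Delta_l|$. Define
$$Y(v)=\min_l\sum_{j\ne l}\bar w_jb_j(v),\qquad\psi(v)=Y(v)+14\sigma/R.$$
Minimizing over $l$ gives $\sigma_{k+1}(x_{k+1})\le\psi(u_k)$.

**Step 4: Average over the noise.** Relabel the indices so that $\bar w_1\ge\bar w_2\ge\cdots$. Put $t_0=\sum_{p\ge2}\bar w_p\le t(\bar w)\le2\sigma$. For uniform $v$, let $\xi_p=b_p(v)$. By (b), $\mathbb E\xi_p\xi_q\le2/R^2$ whenever $p\ne q$.

The sum $Y$ includes $\bar w_p$ exactly when $\xi_p=1$ and some earlier $\xi_q$ equals one. Therefore
$$Y^2\le\sum_{\substack{p,q\ge2\\p\ne q}}\bar w_p\bar w_q\,\xi_p\xi_q+\sum_{p\ge2}\bar w_p^2\sum_{q<p}\xi_p\xi_q.$$
Since $(p-1)\bar w_p\le t_0$,
$$\mathbb EY^2\le\frac2{R^2}\Big(t_0^2+\sum_{p\ge2}(p-1)\bar w_p^2\Big)\le\frac{4t_0^2}{R^2}\le\Big(\frac{4\sigma}R\Big)^2.$$
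The triangle inequality in $L^2$ gives $(\mathbb E\psi^2)^{1/2}\le18\sigma/R$. ∎

## E Proof of Theorem 4.1

We approximate the true backup by a mixture from a finite dictionary, and learn the mixture online.

**Step 1: Build the dictionary.** Set $\Lambda=2HL$ and $\zeta=1/(\Lambda\sqrt T)$. The affine maps from $\mathcal S_h\times\mathcal A$ into $\mathcal S_{h+1}$ form a set of diameter at most one in the sup norm. This set lies in a space of dimension at most $n=d_s(d_s+d+1)$. By the volume bound, it contains a $\zeta$-net with at most $(3/\zeta)^n$ elements.

For $f\in\mathcal F$, let $v_h^f(s)=\min_af_h(s,a)$ and $v_{H+1}^f=0$. For a pair $\theta=(f,\Phi)$ with $\Phi$ in the net, define
$$\mathcal T_h^\theta v=f_h+(v-v_{h+1}^f)\circ\Phi.$$
There are at most $e^D$ such pairs at each stage.

Plan as in Algorithm 1 with weights on these pairs. Each backup adds at most $H$ to the sup norm and at most $2L$ to the Lipschitz constant. All predictions and labels therefore lie in $[-H^2,H^2]$, and every $\widehat Q_h$ is $\Lambda$-Lipschitz.

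**Step 2: Find an accurate mixture.** The Bellman equation gives
$$\mathcal T_hv=Q_h^\star+\mathbb E\big[(v-V_{h+1}^\star)\circ F_h(\cdot,\cdot,\omega_h)\big].$$
Let $p^\star$ be the law of $(Q^\star,\Phi)$, where $\Phi$ is a nearest net point to $F_h(\cdot,\cdot,\omega_h)$. The function $\widehat V_{h+1}-V_{h+1}^\star$ is $\Lambda$-Lipschitz. In every episode, the prediction $y_t^\star$ of this fixed mixture is thus within $\Lambda\zeta=T^{-1/2}$ of the conditional mean of $Y_t$.

**Step 3: Learn the mixture.** Update the weights using the linear losses $2(\widehat y_t-Y_t)\phi_t(\theta)$, which lie in $[-4H^4,4H^4]$. For at most $e^D$ experts and losses in an interval of length $b$, tuned exponential weights has regret at most $b\sqrt{TD/2}$ against every fixed mixture (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Hence
$$\sum_t2(\widehat y_t-Y_t)(\widehat y_t-y_t^\star)\le6H^4\sqrt{TD}.$$
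Each summand has conditional mean $2e(e+r)\ge e^2-r^2$, where $e=e_{t,h}$ and $|r|\le T^{-1/2}$. It follows that $\mathbb E\sum_te_{t,h}^2\le7H^4\sqrt{TD}$.

**Step 4: Apply the certificate.** Lemma C.1 does not require $\widehat Q_h$ to be convex. With $\tau=\varepsilon/(4dH)$ and $\varepsilon\le H$, it gives
$$\mathrm{Reg}(T)\le\frac{\varepsilon T}2+\frac{896\,d^2H^{11}L\sqrt{TD}}{\varepsilon^2}.$$
Choose $\varepsilon^3=1792\,d^2H^{11}L\sqrt{D/T}$. Then $\mathrm{Reg}(T)\le\varepsilon T$, which also holds trivially when $\varepsilon>H$. This implies the stated bound. ∎

## F Proof of Theorem 5.1

We use the following consequence of Bubeck and Eldan (2016, Theorem 1).

**Lemma F.1** (Exploration of one convex function). *There is a universal constant $C$ with the following property. Let $X\subset\mathbb R^p$ be a convex body of diameter at most one, let $f$ be convex and $1$-Lipschitz on $X$, and let $0<\Delta\le1$. Put $\kappa=(Cp\log(2p/\Delta))^C$. There is a probability measure $\mu$ on $X$ such that every convex $1$-Lipschitz function $g$ with $\min g<\min f-\Delta$ satisfies*
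$$\mu\{|f-g|\ge\Delta/\kappa\}\ge1/\kappa.$$

Fix $\zeta\in(0,1/2)$. Below, $\kappa_1$ and $\kappa_2$ denote polynomials in $p$ and $\log(L/\zeta)$.

**Step 1: Separate the stages.** In each round, let $\widehat c_h$ be the weighted average of the candidate costs. Choose a smooth convex $L$-Lipschitz function $\widetilde c_h$ within $\zeta$ of it. Such functions can be taken from a fixed finite family, by rounding the weights, extending to the ambient space, and mollifying.

Let $\pi$ be an optimal policy for the costs $\widetilde c_h$. It exists by continuity and compactness. Let $x_h$ be its state–action trajectory, and put $\gamma_h=\nabla\widetilde c_h(x_h)$. Trajectories are affine in the control, so first-order optimality gives
$$\mathbb E\sum_h\langle\gamma_h,x_h^\alpha-x_h\rangle\ge0$$
for every control $\alpha$ with trajectory $x^\alpha$.

Identify vectors with linear functions, and define
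$$\Gamma_h(\gamma)=\min(\widetilde c_h-\gamma)-\min(c_h-\gamma)\le2.$$
The point $x_h$ minimizes $\widetilde c_h-\gamma_h$. Adding the optimality inequality to $J(\pi)-J(\alpha)$ therefore gives
$$J(\pi)-J^\star\le\mathbb E\sum_h\big[(c_h-\widetilde c_h)(x_h)+\Gamma_h(\gamma_h)\big].\tag{9}$$

**Step 2: Choose the query distribution.** Round $\gamma_h$ to a point $\bar\gamma_h$ in a finite $\zeta$-net of the ball of radius $L$. This changes $\Gamma_h$ by at most $2\zeta$.

Apply Lemma F.1 to $(\widetilde c_h-\bar\gamma_h)/(2L)$ at the scales $\Delta=2^{-i}/(2L)$, for $0\le i\le\lceil\log_2(1/\zeta)\rceil$. Let $\mu_h$ be the average of the resulting measures. If $\Gamma_h(\bar\gamma_h)>\zeta$, some such $i$ satisfies $2^{-i}<\Gamma_h(\bar\gamma_h)\le2^{1-i}$. In every case,
$$\Gamma_h(\bar\gamma_h)\le\zeta+\kappa_1\|c_h-\widetilde c_h\|_{L^2(\mu_h)}.$$
Let $\nu_h$ be the equal mixture of the law of $x_h$ and $\mathbb E\mu_h$. The learner can sample from $\nu_h$, because it knows the dynamics. By (9) and Jensen's inequality,
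$$J(\pi)-J^\star\le\kappa_2\Big(H\zeta+\sum_h\|c_h-\widehat c_h\|_{L^2(\nu_h)}\Big).$$

**Step 3: Regress.** In each round, query one point from each $\nu_h$ and update the weights by squared loss with rate $1/2$. Step 2 of Section C, with labels in $[0,1]$, gives
$$\mathbb E\sum_t\|c_h-\widehat c_{t,h}\|_{L^2(\nu_{t,h})}^2\le2\log|\mathcal M|.$$
After $T$ rounds, the mixture of the computed policies has expected excess cost at most
$$\kappa_2H\big(\zeta+\sqrt{2\log|\mathcal M|/T}\big).$$
Take $\zeta$ polynomially small in $\varepsilon/(pHL)$, so that $\kappa_2H\zeta\le\varepsilon/2$. Then $T=\lceil8\kappa_2^2H^2\log|\mathcal M|/\varepsilon^2\rceil$ rounds suffice, with $H$ queries per round. ∎

## G Proof of Proposition 2.3

We convexify the hidden-leaf tree of Krishnamurthy et al. (2016), using the perspective construction of disjunctive programming (Balas, 1979).

**Step 1: Define the models.** At stage $h\le n$, the state is $s\in[-1,1]^{h-1}$ and the cost is zero. An action is a pair $(q,z)$ with
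$$0\le q\le1,\qquad\|z\|_\infty\le q,\qquad\|s-z\|_\infty\le1-q.$$
The next state is $(z/q,1)$ with probability $q$, and $((s-z)/(1-q),-1)$ otherwise. For $u\in\{-1,1\}^n$, model $u$ has terminal cost
$$c^u(s)=\max_{v\in\{-1,1\}^n\setminus\{u\}}\big(\langle v,s\rangle-n+1\big)^+.$$
This cost takes values in $[0,1]$, is convex, and is $1$-Lipschitz in $\ell_1$.

**Step 2: Verify closure.** The backup of a convex function is a sum of two perspectives. It is therefore jointly convex, and its minimum over actions is convex.

Fix $q$. Any feasible change of one coordinate of $s$ can be split between $z$ and $s-z$, with both parts of the same sign and both constraints preserved. If the next-stage function is $1$-Lipschitz in $\ell_1$, the backup changes by at most the size of this change. The minimum over actions is thus also $1$-Lipschitz in $\ell_1$.

**Step 3: Count queries.** At a vertex of the cube, feasibility forces $z=qs$. All trajectories therefore stay at vertices. The cost of a policy in model $u$ is the probability that it does not end at $u$, and the optimum is zero. A policy is $\frac12$-optimal in at most two models.

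Define $c^0$ by taking the maximum over all vertices $v$. Then $c^u=c^0$ outside the set $\{s:\langle u,s\rangle>n-1\}$, and these sets are disjoint. Let the cost observations be noiseless. Fix the learner's seed and run it on $c^0$. Its $T$ queries meet at most $T$ of these sets. In every other model it sees the same answers and returns the same policy. It therefore succeeds in at most $T+2$ models, and averaging over the seed proves the claim. ∎
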